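# PREDICTIVE GODAMBE INFORMATION AND THE LIMITS OF INTEGRATING MANY HETEROGENEOUS DATA SETS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how much information many heterogeneous sites carry about a common parameter defined by moment conditions. Pooling the conditions can waste information, and the oracle bound presumes that every site's optimal weights are known. We draw the site distributions independently from nonparametric populations, assuming smooth moment functions, uniformly bounded moments, and nondegenerate variances and total information. At a site of size $m$, the attainable information per observation is shown to lie, up to $O(m^{-7/6})$, between the expected Godambe informations of the predictive distributions after $m-m^{5/6}$ and $m+m^{5/6}$ observations. This is a local minimax statement over all estimators. It is uniform over populations, and holds when the average site size is large enough and the number of sites exceeds the largest size by a power. When the sites share a population and their sizes are spread over a range, the two bounds agree up to the same error. If a pooled equation identifies the parameter, a distributed empirical likelihood method attains the risk upper bound without knowing the shared population, and satisfies Wilks' theorem. This holds for every such population as the number of sites grows with bounded sizes, and uniformly over populations on a finite-dimensional family once the number of sites is a large enough polynomial in the largest size.

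**Key words and phrases:** Data integration, empirical Bayes, empirical likelihood, incidental parameters, information loss, minimax risk.

## 1. Introduction

An integrative analysis often involves many small sources, such as hospitals or regional registries, that share a parameter but not a distribution. Suppose that site $k=1,\dots,K$ holds $n_k$ independent observations from a law $P_k$ satisfying $E_{P_k}g_k(W,\theta_0)=0$, and let $n=\sum_kn_k$. Write $S$ for a site's sensitivity matrix and $Q$ for its variability matrix. The best weight for its moment function is $A=Q^{-1}S$, which is unknown and varies among sites.

Zhou, She and Song (2023) proposed two distributed empirical likelihood (DEL) methods for this problem. Their DEL.DOC method uses one Lagrange multiplier for all sites and has the pooled information $J_{cen}$. Their DEL.SIC method uses one multiplier per site and has the oracle information $J_{del.sic}\ge J_{cen}$, provided that $K=O(n^{1/2-\delta})$. Site-specific weights must be learned from the sites themselves, however, and the cost of doing so accumulates with $K$. This raises the question of how much of the gap between the two matrices any method can recover when there are many sites.

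Work on distributed inference has mainly sought conditions under which this cost can be ignored. Gu and Chen (2022), who allow site-specific nuisance parameters, obtained first-order efficiency for $K=o(n^{2/3})$. Guerre and Wang (2026) studied the biases caused by estimated weights and the resulting limits on $K$. Wang, Du and Sheng (2024) obtained Wilks' theorem for many machines with a common distribution. For many moment conditions, Newey and Smith (2004) and Donald, Imbens and Newey (2009) compared higher-order expansions of particular estimators, and van der Laan, Kallus and Bibaut (2025) developed a first-order efficiency theory for many weak discrete instruments.

The closest earlier ideas concern the problem of Neyman and Scott (1948). Cox (1975) and Lindsay (1985) used Bayes and empirical Bayes estimates of incidental parameters to improve efficiency; see also Chamberlain and Imbens (2004). Bickel and Klaassen (1986) and van der Vaart (1996) established efficiency in semiparametric mixtures. These results use a parametric model within each site, typically with a sufficient statistic for the incidental parameter. Under moment conditions, the incidental parameter is an entire distribution, and that reduction is unavailable.

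We answer the question without a parametric model for either the sites or their population. Draw a site law at random, and let $\mathcal F_l$ be generated by $l$ observations from it. Define the *predictive Godambe information*

$$J^{(l)}=E\left[E(S\mid\mathcal F_l)^T\,E(Q\mid\mathcal F_l)^{-1}\,E(S\mid\mathcal F_l)\right].\tag{1.1}$$

The sequence increases from $J^{(0)}$, the population version of $J_{cen}$, to $J^{(\infty)}=E(S^TQ^{-1}S)$, that of $J_{del.sic}$. Under the regularity conditions in Appendix A, we prove three results.

First, at a site of size $m$, the unrecoverable part of the oracle score has variance between $m\{J^{(\infty)}-J^{(m+s)}\}$ and $m\{J^{(\infty)}-J^{(m-s)}\}$, where $s=\lfloor m^{5/6}\rfloor$. The error is $O(m^{-1/6})$, uniformly over populations.

Second, the same matrices bound the local minimax risk over all estimators when $\max_kn_k\le K^{1-\kappa}$ for some $\kappa>0$ and the average size exceeds a constant. For equal sizes, this is the range $K\ge n^{1/2+\delta}$, complementary to that of DEL.SIC. For a shared population and dispersed sizes, the bounds merge and the attainable information is $\sum_kn_kJ^{(n_k)}+o(K)$ as the sizes grow.

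Third, given pooled identification and sufficiently many sites, a DEL method attains the risk upper bound without knowing the shared population.

Section 2 presents the information bounds, and Section 3 treats unknown populations. Section 4 evaluates the bounds in examples, and Section 5 concludes. The conditions and all proofs are in the Appendices.

## 2. Attainable Information in the Heterogeneity Setting

### 2.1. Predictive Godambe information

Let $\theta\in\Theta\subset\mathbb R^d$ and $g_k(w,\theta)\in\mathbb R^{r_k}$. The laws $P_k\sim\Pi_k$ are independent, and, given $P_k$, the observations $W_{k1},\dots,W_{kn_k}$ are i.i.d. from $P_k$. The population $\Pi_k$ is any distribution on the laws allowed by Condition (C2). It may be infinite-dimensional or degenerate, and it may change with $K$ and the sizes.

Dots denote derivatives in $\theta$, $|\cdot|$ is the Frobenius norm, $x^{\otimes2}=xx^T$, and matrix inequalities are in the Löwner sense. For a single site, drop $k$ and put

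$$g_i=g(W_i,\theta_0),\quad G_l=\sum_{i\le l}g_i,\quad S=E_P\,\dot g(W,\theta_0),\quad Q=E_P\,g_1^{\otimes2},\quad A=Q^{-1}S.$$

No rank condition is placed on $S$, and $r_k<d$ is allowed. A site with constant covariates can therefore take part after dropping its redundant equations.

Extend the site's sample to an infinite sequence, and let $\mathcal F_l=\sigma(W_1,\dots,W_l)$. The matrices $S_l=E(S\mid\mathcal F_l)$ and $Q_l=E(Q\mid\mathcal F_l)$ are the sensitivity and variability under the predictive law of $W_{l+1}$. Set $b_l=Q_l^{-1}S_l$ and $\rho_l=J^{(\infty)}-J^{(l)}$. For any bounded $\mathcal F_l$-measurable $b$, completing the square gives

$$E\{(A-b)^TQ(A-b)\}=\rho_l+E\{(b-b_l)^TQ_l(b-b_l)\}.\tag{2.1}$$

Thus $\rho_l$ is the Bayes risk for estimating the optimal weight from $l$ observations, and $J^{(l)}$ is nondecreasing.

The matrix $J^{(l)}$ is also the information of Chamberlain (1987) for the restriction $E(g_{l+1}\mid\mathcal F_l)=0$. Weighting each observation by its predecessors therefore yields information $\sum_{l<m}J^{(l)}$. When $\rho_l$ has order $1/l$, this loses order $\log m$. We show that every observation can be used almost as though it were the last, and that no method does appreciably better.

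### 2.2. The leave-one-out method

Let $H$ be the bound on $|A|$ implied by (C2). A *rule* for a site of size $m$ is a symmetric matrix-valued function $h$ of $m-1$ observations with $|h|\le H$. It defines

$$\psi_h(\theta)=\sum_{i=1}^mh(W_{-i})^Tg(W_i,\theta),\tag{2.2}$$

where $W_{-i}$ omits observation $i$. At $\theta_0$, this has mean zero under every law satisfying the moment condition. Functions of this form appear in Hoeffding (1977) and in the jackknife estimator of Angrist, Imbens and Krueger (1999).

Let $a_l(W_1,\dots,W_l)$ be a symmetric version of $E(A\mid\mathcal F_l)$ bounded by $H$, and let $s=s(m)=\lfloor m^{5/6}\rfloor$. We average posterior means over both subsamples and subsample sizes:

$$h^*(w_1,\dots,w_{m-1})=\frac1s\sum_{l=m-s}^{m-1}\binom{m-1}{l}^{-1}\sum_{\mathcal I\subset\{1,\dots,m-1\},\,|\mathcal I|=l}a_l(w_{\mathcal I}).\tag{2.3}$$

**Remark 1.** The summands of (2.2) are correlated, and there are $m(m-1)$ covariance terms. The average over $l$ in (2.3) is what allows us to control their sum without any smoothness assumption on $\Pi$.

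Given one rule $h_k$ per site, write $\psi_k$ for (2.2), and define

$$\Psi=\sum_k\psi_k,\qquad D=\frac1nE\dot\Psi(\theta_0),\qquad \Sigma=\frac1n\operatorname{Var}\Psi(\theta_0).$$

The target is $c^T\theta_0$ for a unit vector $c$, and the sandwich variance is $\sigma^2(h)=c^TD^{-1}\Sigma D^{-T}c$. A system of rules is *$\Gamma$-stable* if $|D^{-1}|\le\Gamma$ and $|\Sigma|\le\Gamma$.

### 2.3. Theoretical properties

Constants $C$ depend only on the constants in Appendix A and on those named in each statement.

**Theorem 1** (Information loss at one site). *Under Conditions (C1)–(C2), the following hold for every population $\Pi$ and every $m\ge1$.*

*(a) Every square-integrable statistic $\psi(W_1,\dots,W_m)\in\mathbb R^d$ satisfies*

$$E(\psi-A^TG_m)^{\otimes2}\ge m\{J^{(\infty)}-J^{(m+s)}\}-Cm^{-1/6}I.$$

*(b) The estimating function with rule (2.3) satisfies*

$$E\{\psi_{h^*}(\theta_0)-A^TG_m\}^{\otimes2}\le m\{J^{(\infty)}-J^{(m-s)}\}+Cm^{-1/6}I.$$

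We now return to $K$ sites. Let $m=\max_kn_k$, $w_k=n_k/n$, and

$$J=\sum_kw_kJ_k^{(\infty)},\qquad J_\pm=\sum_kw_kJ_k^{(n_k\pm s(n_k))},\qquad \varepsilon_1=\frac1n\sum_kn_k^{-1/6}.$$

Put $\delta=(Km)^{-1/4}$. The neighborhood $\mathcal N$ consists of all $(\theta',\Pi_1',\dots,\Pi_K')$ such that $|\theta'-\theta_0|\le\delta$ and each $\Pi_k'$ is the image of $\Pi_k$ under a measurable map $P\mapsto P'$ with

$$|dP'/dP-1|\le\delta,\qquad E_{P'}g_k(W,\theta')=0.$$

Primes mark quantities computed at such a point. The excess risk of an estimator $T$ over the oracle bound is

$$\mathcal R(T)=\sup_{\mathcal N}\left\{nE'(T-c^T\theta')^2-c^T(J')^{-1}c\right\}.$$

**Theorem 2** (Local minimax risk). *Assume (C1)–(C3) and $m\le K^{1-\kappa}$ for some $\kappa\in(0,1)$. Let $\varepsilon=\varepsilon_1+K^{1-\kappa/8}/n$. If $K$ and $n/K$ exceed a constant, then*

$$c^T(J_+^{-1}-J^{-1})c-C\varepsilon\ \le\ \inf_T\mathcal R(T)\ \le\ c^T(J_-^{-1}-J^{-1})c+C\varepsilon.$$

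*The infimum is over all estimators, including those that use the pooled subject-level data and know the center of $\mathcal N$. The upper bound is attained by solving $\Psi(\theta)=0$ with the rules (2.3) of the central populations, in the sense of Lemma 2.*

The leading terms are $O(K/n)$, and Example 1 shows that this order occurs. The error is $o(K/n)$ whenever $K^{-1}\sum_kn_k^{-1/6}\to0$, which permits some very small sites. Variation in the sizes closes the gap between the bounds for every population.

**Corollary 1** (Unbalanced sizes). *Assume (C1)–(C2), $g_k\equiv g$ and $\Pi_k\equiv\Pi$. Suppose that, for some constant $b$, all sizes lie in $[m/b,m]$ and no size is shared by more than $bK/m$ sites. Then $|J_+-J_-|\le Cm^{-7/6}$. Hence, under the conditions of Theorem 2,*

$$\inf_T\mathcal R(T)=c^T\Big\{\Big(\sum_kw_kJ^{(n_k)}\Big)^{-1}-\big(J^{(\infty)}\big)^{-1}\Big\}c+O\Big(\frac{m^{-1/6}+K^{-\kappa/8}}{m}\Big).$$

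## 3. DEL Method When the Population Is Unknown

### 3.1. The DEL.LOO method

Every rule gives an unbiased equation, so a small random subset of the sites can be used to choose among rules. Let $h^1,\dots,h^N$, with $N\ge2$, be a dictionary of systems of rules, and let $\psi_k^j$ be the corresponding site functions. Put

$$p=(m^3\log N/n)^{1/3}.$$

The matrices $B_k$ below come from the pooled identification condition (C4). The radius $r_0$ is the constant in Lemma 2 for stability level $4\Gamma$.

**Algorithm 1. The leave-one-out DEL (DEL.LOO) method.**

1. Assign each site to a training set $\mathcal T$ independently with probability $p$.
2. Let $\tilde\theta$ minimize $|\sum_{k\in\mathcal T}\sum_iB_k^Tg_k(W_{ki},\theta)|$ over $\Theta$.
3. Compute $\hat D_j=(pn)^{-1}\sum_{k\in\mathcal T}\dot\psi_k^j(\tilde\theta)$ and $\hat\Sigma_j=(pn)^{-1}\sum_{k\in\mathcal T}\psi_k^j(\tilde\theta)^{\otimes2}$.
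4. Among the $j$ with $|\hat D_j^{-1}|,|\hat\Sigma_j|\le2\Gamma$, let $\hat\jmath$ minimize $c^T\hat D_j^{-1}\hat\Sigma_j\hat D_j^{-T}c$. If there are none, set $\hat\jmath=1$.
5. Let $\hat\theta_{del.loo}$ minimize $|\sum_{k\notin\mathcal T}\psi_k^{\hat\jmath}(\theta)|$ over $\{\theta\in\Theta:|\theta-\tilde\theta|\le r_0\}$.

Inference uses the empirical likelihood ratio with sites as units,

$$W_E(\theta)=2\sup_t\sum_{k\notin\mathcal T}\log\{1+t^T\psi_k^{\hat\jmath}(\theta)\},$$

where the supremum is over $t$ for which all arguments are positive. There is a single multiplier, as in DEL.DOC, while the weights adapt to each site, as in DEL.SIC.

### 3.2. Asymptotic properties

**Theorem 3.** *Assume (C1), (C2), (C4) and $m^3\log N\le n^{1-\kappa}$ for some $\kappa\in(0,1)$. Suppose that the dictionary contains a $\Gamma$-stable system.*

*(a) The risk satisfies*

$$nE\{c^T(\hat\theta_{del.loo}-\theta_0)\}^2\le\min\{\sigma^2(h^j):h^j\text{ is }\Gamma\text{-stable}\}+Cp.$$

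*(b) $W_E(\theta_0)\to\chi^2_d$ in distribution as $n\to\infty$.*

**Corollary 2** (Adaptation). *Assume (C1)–(C4), $g_k\equiv g$ and $\Pi_k\equiv\Pi$, and let $n/K$ and $\Gamma$ exceed a constant. In each case below, there is a dictionary, not depending on $\Pi$ or $\theta_0$, to which Theorem 3 applies and for which*

$$nE\{c^T(\hat\theta_{del.loo}-\theta_0)\}^2\le c^TJ_-^{-1}c+C\varepsilon_1.\tag{3.1}$$

*(i) The sizes are bounded. Then (3.1) holds for every $\Pi$ once $K$ exceeds a threshold that may depend on $\Pi$ and on the bound.*

*(ii) $\Pi$ is concentrated on a known family that, for each $\eta\le1$, is covered by $C_0\eta^{-a}$ total-variation balls of radius $\eta$. Then (3.1) holds uniformly in $\Pi$ when $n\ge\max(C,m^{6a+8})$.*

Case (ii) includes arbitrary populations on a finite sample space and arbitrary mixtures over a bounded Lipschitz parametric family. Under the size conditions of Corollary 1, $J_-$ in (3.1) may be replaced by $\sum_kw_kJ^{(n_k)}$.

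**Remark 2.** Theorem 3 allows each $\Pi_k$ to be a point mass. Suppose that the sizes are equal, $g_k\equiv g$, and the rules do not depend on $k$. Then $D$ and $\Sigma$ are the same for fixed laws $P_1,\dots,P_K$ as for the population $\Pi=K^{-1}\sum_k\delta_{P_k}$. Case (ii) therefore also holds for nonrandom site laws, with this $\Pi$.

## 4. Examples

**Example 1** (Nearly homogeneous sites). Fix a law $P^0$ satisfying (C2), with matrices $Q^0$ and $A^0$. Let $\phi$ be a bounded vector function that, under $P^0$, has mean zero and identity covariance and is uncorrelated with $g$. Let $\Pi$ be the law of

$$dP_u=(1+m^{-1/2}u^T\phi)\,dP^0,$$

where $u$ has a fixed, compactly supported distribution. Define the linear map $\mathcal Du=(Q^0)^{-1}E_{P^0}\{(\dot g-gg^TA^0)\,\phi^Tu\}$.

**Proposition 1.** *Let $X=u+Z$, with $Z$ standard normal and independent of $u$, and let $\hat u=E(u\mid X)$. If $m\to\infty$ and $l/m\to1$, then*

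$$m\{J^{(\infty)}-J^{(l)}\}\to\Lambda=E\big[\{\mathcal D(u-\hat u)\}^TQ^0\,\mathcal D(u-\hat u)\big].$$

*For $l=0$, the same formula holds with $Eu$ in place of $\hat u$.*

Here the two bounds in Theorem 2 agree in the limit even for equal sizes. The loss per site is the Bayes risk in a Gaussian means problem.

For a common mean, take $g=w-\theta$ and a compactly supported $P^0$ with skewness $\mu_3$, kurtosis $\mu_4$ and at least three support points. Let $\phi$ be the standardized residual of $g^2$ on $(1,g)$. Then each site loses the equivalent of

$$(\mu_4-1-\mu_3^2)\,E(u-\hat u)^2$$

observations. Pooling replaces the last factor by $\operatorname{Var}(u)$, and estimating $u$ by the unshrunken $X$ would replace it by one. For nondegenerate $u$, the optimal factor is strictly smaller than both.

**Example 2** (Finitely many types of site). Let $\Pi$ be fixed with finite support. A site's type can be identified from $l$ observations with exponentially small error probability, so (2.1) shows that $\rho_l$ decays exponentially. The loss per site then tends to zero as the size grows, however different the types are. By Corollary 2(i), the types need not be known.

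**Example 3** (A closed form). Let $P=N(\theta_0,\sigma^2)$ with $\sigma^{-2}\sim\chi^2_\nu/\nu$ and $\nu>2$. Conjugacy gives $J^{(\infty)}=1$ and $J^{(l)}=1-2/(\nu+l)$. This population violates the uniform bounds in (C2), but it gives an independent check of the formula. A site's data are multivariate $t$, with Fisher information $m(\nu+m)/(\nu+m+2)$ for $\theta$ (Lange, Little and Taylor (1989)). This equals $mJ^{(m+2)}$.

## 5. Discussion

The pooled and oracle information matrices are the two ends of one increasing sequence. With many sites, the attainable information is given, to the accuracy stated above, by the term of that sequence indexed by the site size. The cost of heterogeneity is thus the Bayes risk of predicting a site's optimal weights from everything recorded there, including variables that do not enter the moment conditions.

Several questions remain. We have not optimized the window $m^{5/6}$ or the error $m^{-1/6}$, and the bounds say little when most sites hold only a few observations. Corollary 2 needs far more sites than Theorem 2. Its dictionaries can also be very large, so we make no claim about computational cost or privacy. Finally, moment functions that contain site-specific parameters are not covered.

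## Appendix A: Conditions

The sample spaces are standard Borel. The constants $d$, $r$, $\lambda>0$, $M_1,M_2,\dots$ and the set $\Theta$ are fixed.

**(C1)** $\Theta$ is a closed ball, and $\theta_0\in\Theta$ is at distance at least $\lambda$ from its boundary. Each $g_k(w,\cdot)$ is three times continuously differentiable, and $r_k\le r$. Write $F_k(w)=1+\max_{0\le j\le3}\sup_\theta|\partial_\theta^jg_k(w,\theta)|$.

**(C2)** For $\Pi_k$-almost every $P$, we have $E_Pg_k(W,\theta_0)=0$, $Q\ge\lambda I$, and $E_PF_k^q\le M_q$ for all integers $q\ge1$.

**(C3)** $J\ge\lambda I$.

**(C4)** There are known $r_k\times d$ matrices $B_k$, with $|B_k|\le M_1$, such that $|\sum_kw_kB_k^TEg_k(W_{k1},\theta)|\ge\lambda|\theta-\theta_0|$ on $\Theta$.

Conditions (C3) and (C4) concern the sites jointly. Condition (C4) is used only for the initial estimator in Algorithm 1.

## Appendix B: Proofs

Write $Y=O_*(x)$ if $\|Y\|_q\le C_qx$ for every finite $q$.

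### B.1. Proof of Theorem 1

**Lemma 1.** *For $l\ge0$, we have $A-a_l=O_*\{(l+1)^{-1/2}\}$ and*

$$\rho_l\le E\{(A-a_l)^TQ(A-a_l)\}\le\rho_l+C(l+1)^{-2}I.$$

*In particular, $|\rho_l|\le C/(l+1)$.*

*Proof.* The case $l=0$ follows from boundedness. For $l\ge1$, sample means estimate $S$ and $Q$ with error $O_*(l^{-1/2})$. Conditional expectation contracts $L^q$, so $S-S_l$ and $Q-Q_l$ have the same order. Since $Q,Q_l\ge\lambda I$, so does $A-b_l$, and hence so does $A-a_l$. Finally, $S=QA$ gives

$$b_l-a_l=Q_l^{-1}E\{(Q-Q_l)(A-a_l)\mid\mathcal F_l\}=O_*(1/l).$$

Now apply (2.1). ∎

For $m<64$, Theorem 1 holds by enlarging $C$. Assume $m\ge64$, so that $s\le m/2$. Fix a unit vector $v$, and put

$$\alpha=Av,\qquad\alpha_l=a_lv,\qquad e_l=\alpha-\alpha_l,\qquad d_l=\alpha_l-\alpha_{l-1}.$$

These vectors are bounded. Orthogonality of martingale differences and Lemma 1 give

$$\sum_{l\ge m-s}E|d_l|^2\le E|e_{m-s-1}|^2\le C/m.\tag{B.1}$$

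**Part (a).** The smallest mean squared error for predicting $\alpha^TG_l$ from $\mathcal F_l$ is $\ell_l=E(e_l^TG_l)^2$. We must bound $\ell_m$ from below.

Let $l\ge m$, and average the best predictor for size $m$ over all $m$-subsets of $l$ observations. The corresponding targets average to $(m/l)\alpha^TG_l$. Jensen's inequality gives

$$\ell_m\ge(m/l)^2\ell_l.\tag{B.2}$$

By exchangeability, $\ell_l=lE\{(e_l^Tg_l)(e_l^TG_l)\}$. Since $e_{l-1}=e_l+d_l$ and $E(e_l\mid\mathcal F_l)=0$,

$$E\{(e_{l-1}^Tg_l)(e_{l-1}^TG_l)\}=E\{(e_l^Tg_l)(e_l^TG_l)\}+E\{(d_l^Tg_l)(d_l^TG_l)\}.$$

Conditioning on $(P,\mathcal F_{l-1})$ shows that the left side is $E(e_{l-1}^TQe_{l-1})$. We obtain the exact identity

$$\ell_l=lE(e_{l-1}^TQe_{l-1})-lE\{(d_l^Tg_l)(d_l^TG_l)\}.\tag{B.3}$$

By (B.1), some $l\in(m,m+s]$ has $E|d_l|^2\le C/(ms)$. This choice of a favorable sample size is in the spirit of the pinning argument of Montanari (2008). Because $|g_l||G_l|=O_*(m^{1/2})$ and $d_l$ is bounded, truncation at $m^{2/3}$ gives

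$$lE\big(|d_l|^2|g_l||G_l|\big)\le l\big(m^{2/3}E|d_l|^2+Cm^{-2}\big)\le Cm^{-1/6}.$$

Combining (B.2), (B.3), Lemma 1 and the monotonicity of $\rho_l$,

$$\ell_m\ge(m^2/l)\,v^T\rho_{m+s}v-Cm^{-1/6}\ge m\,v^T\rho_{m+s}v-Cs/m-Cm^{-1/6}.$$

This proves (a).

**Part (b).** Put $f_i=h^*(W_{-i})v-\alpha$. Then

$$E\Big(\sum_if_i^Tg_i\Big)^2=mE(f_1^TQf_1)+m(m-1)E\{(f_1^Tg_1)(f_2^Tg_2)\}.\tag{B.4}$$

By convexity and Lemma 1, the first term is at most $mv^T\rho_{m-s}v+C/m$.

For the second term, condition on $P$ and $V=(W_3,\dots,W_m)$. Then $f_1$ depends only on $W_2$, and $f_2$ only on $W_1$. The conditional expectation of the product is $\operatorname{tr}(U^2)\le|U|^2$, where

$$U=\int h^*(V,w)\,v\,g(w,\theta_0)^T\,P(dw).$$

In (2.3), subsets that omit $w$ contribute zero to $U$, and a fraction $l/(m-1)$ of the $l$-subsets contain $w$. Define

$$u_l=E(\alpha_lg_l^T\mid P,\mathcal F_{l-1})=E(d_lg_l^T\mid P,\mathcal F_{l-1}),$$

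a function of $P$ and $l-1$ observations. Then $U$ is the average, over the orderings of $V$, of $s^{-1}\sum_l\{l/(m-1)\}u_l$, with $u_l$ evaluated at the first $l-1$ entries. By Jensen's inequality,

$$E|U|^2\le s^{-2}\sum_{l,l'=m-s}^{m-1}\big|E\langle u_l,u_{l'}\rangle\big|.\tag{B.5}$$

We show that the $u_l$ are nearly orthogonal. Let $\beta_l^2=E(|d_l|^2|g_l|^2)$, so that $\|u_l\|_2\le\beta_l$. The moment condition gives

$$E(u_l\mid\mathcal F_{l-1})=E(\alpha_lg_l^T\mid\mathcal F_{l-1})=E(\alpha g_l^T\mid\mathcal F_{l-1})=0.\tag{B.6}$$

For $l<l'$, set

$$\bar u=\frac1{l'-l}\sum_{j=l}^{l'-1}d_l(W_1,\dots,W_{l-1},W_j)\,g_j^T.$$

Given $(P,\mathcal F_{l-1})$, this is a mean of i.i.d. terms with expectation $u_l$. Hence $\|\bar u-u_l\|_2\le\beta_l(l'-l)^{-1/2}$. Since $\bar u$ is $\mathcal F_{l'-1}$-measurable, (B.6) at index $l'$ yields

$$|E\langle u_l,u_{l'}\rangle|=|E\langle u_l-\bar u,u_{l'}\rangle|\le\beta_l\beta_{l'}(l'-l)^{-1/2}.$$

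Using $2\beta_l\beta_{l'}\le\beta_l^2+\beta_{l'}^2$ in (B.5), we obtain $E|U|^2\le Cs^{-3/2}\sum_{l=m-s}^{m-1}\beta_l^2$.

Truncating $|g_l|^2$ at $m^{1/12}$ gives $\beta_l^2\le m^{1/12}E|d_l|^2+Cm^{-2}$. By (B.1), the sum of the $\beta_l^2$ is at most $Cm^{-11/12}$. The second term in (B.4) is therefore at most $Cm^{2-5/4-11/12}=Cm^{-1/6}$. ∎

### B.2. From estimating functions to risk

In the rest of the paper, $m=\max_kn_k$ and $\Phi_k=\sum_iF_k(W_{ki})=O_*(n_k)$.

We use the following consequence of Rosenthal's inequality. Let $j\ge1$ and $m/n\le p\le1$, and let $Y_k$ be independent with $E|Y_k|^q\le C_q\,p\,n_k^{jq}$ for all $q\ge1$. Then

$$\sum_k(Y_k-EY_k)=O_*\{m^j(pn/m)^{1/2}\},\qquad\sum_kY_k=O_*(pm^{j-1}n).\tag{B.7}$$

**Lemma 2.** *Assume (C1)–(C2) and $m\le n^{1-\kappa}$, and let the rules be $\Gamma$-stable. There is a constant $r_0>0$ with the following property. If $\theta^*$ is nonrandom with $|\theta^*-\theta_0|\le r_0/2$, and $\hat\theta$ minimizes $|\Psi|$ over the ball of radius $r_0$ about $\theta^*$, then*

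$$nE\{c^T(\hat\theta-\theta_0)\}^2=\sigma^2(h)+O(m/\sqrt n+m^2/n).$$

*If also $\psi_k(\theta_0)=O_*(\sqrt{n_k})$, the remainder is $O(m/n)$.*

*Proof.* Let $\omega=(m/n)^{1/2}$. The first three derivatives of $\Psi$ are bounded by $C\sum_k\Phi_k$. By (B.7) with $p=1$, each of $\Psi(\theta_0)$, $\dot\Psi(\theta_0)$, $\ddot\Psi(\theta_0)$ and $\sum_k\Phi_k$ differs from its mean by $O_*(n\omega)$.

Put $x_1=-D^{-1}\Psi(\theta_0)/n$, and take $r_0\le\lambda/2$ small. Outside an event whose probability is smaller than any power of $n$, we have $|x_1|\le r_0/4$, and the map $\theta\mapsto\theta-D^{-1}\Psi(\theta)/n$ is $\tfrac12$-Lipschitz within distance $2r_0$ of $\theta_0$. It then maps the ball of radius $r_0/2$ about $\theta_0$ into itself. Its unique fixed point is $\hat\theta$, and $x=\hat\theta-\theta_0$ satisfies $|x|\le2|x_1|$. The exceptional event is negligible in all moments because $\Theta$ is bounded.

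We have $x_1=O_*(z)$, with $z=\omega$ in general and $z=n^{-1/2}$ under the additional assumption. Taylor's theorem gives $x-x_1=O_*(\omega z)$. Since $\|x_1\|_2\le Cn^{-1/2}$, the first claim follows.

Substituting once more gives $x=x_1+x_2+O_*(\omega^2z)$, where

$$x_2=-D^{-1}\Big[\{n^{-1}\dot\Psi(\theta_0)-D\}x_1+\tfrac1{2n}\{E\ddot\Psi(\theta_0)\}[x_1,x_1]\Big]=O_*(\omega z).$$

Third moments of sums of independent centered variables are additive. Under the additional assumption, therefore, $|Ex_1x_2^T|\le Cn^{-3}\sum_kn_k^2\le Cm/n^2$. All other terms in $Ex^{\otimes2}-Ex_1^{\otimes2}$ are $O(\omega^2/n)=O(m/n^2)$. ∎

Next, let $\Psi^o=\sum_{k,i}A(P_k)^Tg_k(W_{ki},\theta_0)$ be the oracle score. It has variance $nJ$. Let $L=n^{-1}\operatorname{Var}\{\Psi(\theta_0)-\Psi^o\}$, and from now on let $v=J^{-1}c$.

**Lemma 3.** *Assume (C1)–(C3) and $|L|\le C_1K/n$. If $n/K$ exceeds a constant, then the rules are $C$-stable and*

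$$\sigma^2(h)\le c^TJ^{-1}c+v^TLv+C\varepsilon_1.$$

*Proof.* At one site, given $P$, the vector $g_i$ is centered and independent of $W_{-i}$. Hence

$$E_P\{h(W_{-i})^Tg_iG_{n_k}^TA\}=E_P\{h(W_{-i})\}^TQA=E_P\{h(W_{-i})^T\dot g(W_i,\theta_0)\}.$$

Thus $nD=\operatorname{Cov}\{\Psi(\theta_0),\Psi^o\}$. The Cauchy–Schwarz inequality shows that $D$ and $\Sigma$ equal $J+O\{(K/n)^{1/2}\}$. Regressing $\Psi(\theta_0)$ on $\Psi^o$ gives $\Sigma\le DJ^{-1}D^T+L$. Therefore

$$\sigma^2(h)\le c^TJ^{-1}c+v^TLv+C(K/n)^{3/2}.$$

Finally, $(K/n)^{7/6}\le\varepsilon_1$ by Jensen's inequality. ∎

Lemma 1 gives $|J-J_\pm|\le CK/n$, and so

$$c^T(J_\pm^{-1}-J^{-1})c=v^T(J-J_\pm)v+O(\varepsilon_1).\tag{B.8}$$

For the rules (2.3), Theorem 1(b) and Lemma 3 give

$$L\le J-J_-+C\varepsilon_1I,\qquad\sigma^2(h^*)\le c^TJ_-^{-1}c+C\varepsilon_1.\tag{B.9}$$

### B.3. Proof of Theorem 2

Let $\tau=\delta\sqrt m=(m/K)^{1/4}\le K^{-\kappa/4}$. Throughout $\mathcal N$, Conditions (C1)–(C3) hold with adjusted constants, and $S$, $Q$, $A$ and $J$ change by $O(\delta)$.

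Given $P$, let $R$ be the likelihood ratio of $P'$ to $P$ for at most $2m$ observations. Under either law, $\log R$ is a sum of independent terms bounded by $2\delta$, with means $O(\delta^2)$. Hoeffding's inequality gives, under either law,

$$R-1=O_*(\tau),\qquad R^{-1}-1=O_*(\tau).\tag{B.10}$$

**Upper bound.** Use the central rules $h^*$, and center the ball of Lemma 2 at $\theta_0$. By Lemma 1 and (B.10), $h^*(W_{-i})-A=O_*(n_k^{-1/2})$ under both laws. At site $k$, put

$$\Delta=\sum_i\{h^*(W_{-i})-A\}^Tg(W_i,\theta_0),\qquad\Delta'=\sum_i\{h^*(W_{-i})-A'\}^Tg(W_i,\theta').$$

The triangle inequality gives $\Delta=O_*(\sqrt{n_k})$. Under the primed law,

$$\Delta'-\Delta=\sum_i\{h^*(W_{-i})-A\}^T\{g(W_i,\theta')-g(W_i,\theta_0)\}+(A-A')^T\sum_ig(W_i,\theta')=O_*(\tau).$$

In particular, $\psi_k(\theta')=O_*(\sqrt{n_k})$.

Theorem 1(b) gives $E|\Delta|^2\le C$. By (B.10), the event $|R-1|>\tau^{1/2}$ has probability smaller than any power of $K$. Splitting on this event gives

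$$E'(\Delta')^{\otimes2}=E\Delta^{\otimes2}+O(\tau^{1/2}).$$

Hence $L'=L+O(\tau^{1/2}K/n)$. Apply Lemma 3 and the second part of Lemma 2 at the primed point, and use (B.9) and $m\le K^{1-\kappa}$. This gives

$$nE'\{c^T(\hat\theta-\theta')\}^2-c^T(J')^{-1}c\le v^T(J-J_-)v+C\varepsilon.$$

The upper bound follows from (B.8).

**Lower bound.** *Step 1: a path in $\mathcal N$.* Let $\theta_t=\theta_0+tv$ and $B=K^{\kappa/16}$. For each site and each $P$, let $g^\flat$ be $g(\cdot,\theta_0)1\{F\le B\}$ minus its $P$-mean. By (C2), $g^\flat-g(\cdot,\theta_0)=O_*(K^{-1})$. Define

$$\frac{dP_t}{dP}=1+\gamma_t^Tg^\flat,\qquad\gamma_t=-\big[E_P\{g(W,\theta_t)g^{\flat T}\}\big]^{-1}E_Pg(W,\theta_t).$$

Then $E_{P_t}g(W,\theta_t)=0$, $\gamma_t=O(|t|)$, and $d\gamma_t/dt=-Av+O(|t|+K^{-1})$. For $|t|\le t_0=\delta/(CB)$, with $C$ large enough, the path lies in $\mathcal N$. A subscript $t$ marks quantities along it.

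*Step 2: its Fisher information.* Given $P$, the score of one observation is

$$\zeta_t=\frac{(d\gamma_t/dt)^Tg^\flat}{1+\gamma_t^Tg^\flat}=-(A_tv)^Tg(W,\theta_t)+\chi_t,\qquad E_{P_t}\chi_t=0,\quad E_{P_t}\chi_t^2\le C\delta^2.$$

Differentiating the moment identity gives $E_{P_t}\{g(W,\theta_t)\zeta_t\}=-S(P_t)v$. Thus $\chi_t$ is orthogonal to $g(W,\theta_t)$, and

$$E_t\zeta_t^2=v^TJ_{k,t}^{(\infty)}v+O(\delta^2).$$

Since $P$ is unobserved, the score of site $k$ is the conditional mean of $\sum_i\zeta_t(W_{ki})$ given its data. Its Fisher information is

$$n_kE_t\zeta_t^2-\min_\psi E_t\Big\{\sum_i\zeta_t(W_{ki})-\psi\Big\}^2,$$

where $\psi$ ranges over statistics of that site. The sum of the $\chi_t(W_{ki})$ has $L^2$-norm $O(\tau)$. With $l=n_k+s(n_k)$, Theorem 1(a) and the bound $n_k|\rho_{l,t}|\le C$ show that the minimum is at least

$$n_kv^T\rho_{l,t}v-C(n_k^{-1/6}+\tau).$$

To compare $\rho_{l,t}$ with $\rho_l$, let $b$ be the minimizer of (2.1) at $t$. By the proof of Lemma 1, the variable $n_kv^T(A_t-b)^TQ(P_t)(A_t-b)v$ is $O_*(1)$ under the law at $t$. Replacing $(A_t,Q(P_t))$ by $(A,Q)$ changes it by $O_*(\tau)$. By (B.10), changing the law to that at $t=0$ alters its mean by $O(\tau)$. Equation (2.1) at $t=0$ then gives

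$$n_kv^T\rho_lv\le n_kv^T\rho_{l,t}v+C\tau.$$

Sum over sites, noting that $n\delta^2\le K\tau^2$. The total Fisher information satisfies

$$\mathcal I(t)\le n\{v^TJ_tv-v^T(J-J_+)v+C\varepsilon\}.\tag{B.11}$$

*Step 3: averaging along the path.* Relative to $t=0$, the density of the data is bounded above and below and has a bounded continuous derivative in $t$. For the prior density $\mu(t)=t_0^{-1}\cos^2\{\pi t/(2t_0)\}$ on $[-t_0,t_0]$, the van Trees inequality (Gill and Levit (1995)) states that every $T$ satisfies

$$\int E_t(T-c^T\theta_t)^2\mu(t)\,dt\ge\frac{(c^Tv)^2}{\int\mathcal I(t)\mu(t)\,dt+\pi^2/t_0^2}.$$

Here $t_0^{-2}\le CB^2K\tau^2\le Cn\varepsilon$. Using (B.11) and $x^2/y\ge2x-y$ for $y>0$,

$$n\int E_t(T-c^T\theta_t)^2\mu\,dt\ge\int(2c^Tv-v^TJ_tv)\mu\,dt+v^T(J-J_+)v-C\varepsilon.$$

With $v_t=J_t^{-1}c=v+O(\delta)$, we have

$$2c^Tv-v^TJ_tv=c^TJ_t^{-1}c-(v-v_t)^TJ_t(v-v_t)\ge c^TJ_t^{-1}c-C\delta^2.$$

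Since $\delta^2\le\varepsilon$, it follows that $\mathcal R(T)\ge v^T(J-J_+)v-C\varepsilon$. Apply (B.8). ∎

**Proof of Corollary 1.** We may assume that $s=s(m)\le m/(2b)$, since otherwise $m$ is bounded by a constant. The sites of any one size have total weight at most $b^2/m$. Monotonicity, telescoping and Lemma 1 give

$$\operatorname{tr}(J_+-J_-)\le\frac{b^2}m\sum_{j=\lceil m/b\rceil}^m\operatorname{tr}(\rho_{j-s}-\rho_{j+s})\le\frac{2b^2s}m\operatorname{tr}\rho_{\lceil m/b\rceil-s}\le Cm^{-7/6}.$$

The second claim follows because $J_-\le\sum_kw_kJ^{(n_k)}\le J_+$. ∎

### B.4. Proof of Theorem 3

We may assume that $n$ is large. Then $m/n\le p\le n^{-\kappa/3}$. Let $\xi_k=1\{k\in\mathcal T\}$.

Apply (B.7) to $\xi_k\sum_iB_k^Tg_k(W_{ki},\theta)$ and to its first derivatives. The Sobolev inequality $\sup_\Theta|f|^q\le C\int_\Theta(|f|^q+|\dot f|^q)$, valid for $q>d$, makes the resulting bound uniform in $\theta$. Condition (C4) then gives

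$$\tilde\theta-\theta_0=O_*\big[\{m/(pn)\}^{1/2}\big].$$

As functions of $\theta$, all $\hat D_j$ and $\hat\Sigma_j$ have Lipschitz constant at most $C(pn)^{-1}\sum_k\xi_k\Phi_k^2=O_*(m)$. Replacing $\tilde\theta$ by $\theta_0$ therefore changes them by $O_*(p)$, simultaneously in $j$.

At $\theta_0$, these matrices are unbiased for $D_j$ and $\Sigma_j$. By symmetrization, the maximal inequality for Rademacher sums, and (B.7), their largest deviation has $L^q$-norm at most

$$\frac{C_q\sqrt{\log N}}{pn}\Big\|\Big(\sum_k\xi_k\Phi_k^4\Big)^{1/2}\Big\|_q\le C_q\Big(\frac{m^3\log N}{pn}\Big)^{1/2}=C_q\,p.$$

Consequently,

$$\Xi=|\tilde\theta-\theta_0|+\sum_k\xi_kw_k+\max_j\big(|\hat D_j-D_j|+|\hat\Sigma_j-\Sigma_j|\big)=O_*(p).$$

The event that $\Xi$ exceeds a small constant has probability smaller than any power of $n$, so it contributes negligibly to the risk. Off that event, the selected system is $3\Gamma$-stable, and its sandwich variance exceeds the minimum in (a) by at most $C\Xi$.

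Now condition on $\mathcal T$ and its data, and give the training sites the zero rule. This changes $D$ by at most $C\Xi$ and can only decrease $\Sigma$. The resulting system is $4\Gamma$-stable, and its sandwich variance increases by at most $C\Xi$. Lemma 2, with $\theta^*=\tilde\theta$ and $m/\sqrt n\le Cp$, proves (a) after taking expectations.

For (b), keep the same conditioning, and let $\Psi$, $D$ and $\Sigma$ refer to this last system. The covariance identity in the proof of Lemma 3 gives $(x^TDy)^2\le(x^T\Sigma x)(y^TJy)$ for all $x,y$. The eigenvalues of $\Sigma$ are therefore bounded away from zero.

Moreover, $n^{-2}\sum_kE|\psi_k(\theta_0)|^4\le Cm^3/n\to0$. It follows that $(n\Sigma)^{-1/2}\Psi(\theta_0)$ is asymptotically standard normal, that $n^{-1}\sum_k\psi_k(\theta_0)^{\otimes2}=\Sigma+o_p(1)$, and that $\max_k|\psi_k(\theta_0)|=o_p(\sqrt n)$. As in Owen (2001), uniformly for bounded $x$,

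$$\sum_k\log\{1+n^{-1/2}x^T\psi_k(\theta_0)\}=n^{-1/2}x^T\Psi(\theta_0)-\tfrac12x^T\Sigma x+o_p(1).$$

By concavity, $W_E(\theta_0)=\Psi(\theta_0)^T(n\Sigma)^{-1}\Psi(\theta_0)+o_p(1)$, which proves (b). ∎

**Proof of Corollary 2.** Choose $\Gamma$ so that, by Lemma 3, $h^*$ is $(\Gamma/2)$-stable for every population under consideration. Note that $\varepsilon_1\ge m^{-7/6}$. By (B.9) and Theorem 3, it suffices to have $p\le Cm^{-7/6}$ and a dictionary element whose matrices $(D,\Sigma)$ are within $O(m^{-7/6})$ of those of $h^*$, or of a rule that is at least as good.

(i) For each of the finitely many sizes, take the simple functions that have rational values of norm at most $H$ and are measurable with respect to a countable generating algebra. Their symmetrizations are dense among rules in $L^4$ of every probability law. By Hölder's inequality, $D$ and $\Sigma$ are continuous under this approximation, uniformly in the proportions of the sizes. Enumerate the tuples of such functions, one function per size, and use the first $N=n$ tuples. Any fixed tuple is eventually included, and $p\to0$.

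(ii) Let $\eta=m^{-6}$. Partition the family into $E\le C_0\eta^{-a}$ cells of diameter at most $2\eta$. Classify the pairs $(\theta_0,\Pi)$ by rounding $\theta_0$ to a grid of mesh $\eta$ and each cell probability to a multiple of $\eta/E$. The logarithm of the number of classes is at most $Cm^{6a+1}$.

Within a class, the laws of a site's data differ by $O(m\eta)$ in total variation. By the Cauchy–Schwarz inequality and the envelope $\Phi_k$, the matrices $(D,\Sigma)$ of *every* system of rules vary within a class by at most

$$Cm\{(m\eta)^{1/2}+\eta\}\le Cm^{-3/2}.$$

In each nonempty class, choose a pair whose value of $\sigma^2(h^*)$ is within $m^{-3/2}$ of the infimum over the class, and put its rules $h^*$ in the dictionary. Under the true pair, the element from its class is $\Gamma$-stable. Its sandwich variance exceeds that of the true $h^*$ by at most $Cm^{-3/2}$.

Finally, $n\ge\max(C,m^{6a+8})$ gives $p\le Cm^{-4/3}$ and the growth condition of Theorem 3 with $\kappa=1/(6a+8)$. ∎

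### B.5. Proof of Proposition 1

Uniformly on the support of $u$,

$$A(P_u)=A^0+m^{-1/2}\mathcal Du+O(1/m),\qquad Q(P_u)=Q^0+O(m^{-1/2}).$$

Let $X_l=m^{-1/2}\sum_{i\le l}\phi(W_i)$. The log likelihood is $u^TX_l-|u|^2/2+o_p(1)$, uniformly on that support, and $(u,X_l)$ converges in distribution to $(u,X)$. By Bayes' formula, $(u,E(u\mid\mathcal F_l))$ converges in distribution to $(u,\hat u)$. These variables are bounded, so

$$mE\{(A-a_l)^TQ(A-a_l)\}\to\Lambda.$$

Lemma 1 gives the first claim. For $l=0$, use (2.1) and $b_0-a_0=O(1/m)$. ∎
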